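# A Separation Principle for Distributed MPC with Artificial References, and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed model predictive control (MPC) with artificial references, each agent tracks a reference of its own choice, and a cooperation layer supplies a cost for this choice. One such layer is known to work for all nonlinear agents that satisfy standard tracking assumptions. We ask which layers have this property. We consider costs that are continuously differentiable in the reference and have summably fading memory, which covers selfish objectives, parallel updates, bounded delays and stable filters. If the graph of influence between the agents is strongly connected, the closed loop converges to its set of equilibria for all agents if and only if the layer satisfies an explicit dissipation inequality. A second inequality gives the exact condition for agents with convex tracking problems. Necessity rests on a realization theorem: any periodic motion in which an agent has a positive total gain is executed by some linear agent under tracking MPC, for any prescribed horizon. In particular, such a layer must reduce to a weighted potential game in steady state. We also treat cascades with convex potentials, and we compute the exact damping that quadratic consensus needs under a uniform delay.

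## I. Introduction

Teams of vehicles or robots have to solve a common task while each member obeys its own dynamics and constraints. Distributed MPC handles both requirements, see, e.g., [1]. For heterogeneous teams, one would like to design the cooperation once and use it with whichever agents take part.

MPC for tracking [2], [3] offers a way to do this. It treats the reference as a decision variable, so agents can be coupled through a cost on their references alone. This idea was used for consensus of linear agents in [4]. Köhler, Müller and Allgöwer [5] extended it to nonlinear agents and convex tasks, and later to periodic tasks [6]. Their cooperation cost contains no parameter of the agents. Their result is therefore a separation principle between two layers of the design.

The scheme of [5] has a common cost, bilateral links, sequential updates and instant communication. Delays and dropouts are left there for future work. More recent schemes solve a joint problem by iterating within each sampling period [7], [8], possibly asynchronously [9]. All these works give sufficient conditions for particular algorithms. To our knowledge, it is not known which cooperation layers can be separated from the agents, nor whether the features used in [5] are needed.

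In this paper, we answer this question for continuously differentiable layers with summably fading memory and a strongly connected influence graph. We call a layer *universal* if the closed loop converges to its set of equilibria for all admissible agents.

- Theorem 1 characterizes the periodic motions that tracking MPC can produce. A single inequality is necessary and sufficient.
- Theorem 2, the main result, shows that a layer is universal if and only if it is dissipative. No convexity of the cooperation cost is assumed.
- Theorem 3 removes strong connectivity for cascades of groups with convex potentials.

Thus, for strongly connected layers, a common cost in steady state and mutual influence are necessary, however the layer is filtered or tuned. Sequential updates and instant communication can be replaced by damping, and we determine how much is needed.

The argument draws on several known ideas. Storage functions go back to Willems [10], and a converse dissipativity theorem for economic MPC is given in [11]. Our supply rate is a discrete relative of that of counterclockwise systems [12]. Converse passivity and negative imaginary theorems [13], [14] let the uncertain system range over a class defined by an input-output property. Here it must be an actual MPC loop, which is the purpose of Theorem 1. Obtaining weights by concatenating signals follows [15], [16], and passing from periodic orbits to a continuous storage function is standard in ergodic optimization [17]. Weighted potential games are due to Monderer and Shapley [18].

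Section II describes the agents and Section III the layers. Section IV contains the analysis, Section V applies it, and Section VI concludes.

### A. Notation

We write $\|x\|_Q^2=x^\top Qx$, and $\mathrm{co}$ for the convex hull. Inequalities between vectors are componentwise. The imaginary unit is $\mathrm j$, and $\mathrm{He}\,M=(M+M^*)/2$. A *mixed difference* of a function $V$ in the arguments $y_i,y_j$ is
$$V(y_i',y_j')-V(y_i',y_j)-V(y_i,y_j')+V(y_i,y_j),$$
with all other arguments fixed.

## II. Nonlinear agents

We consider $m$ agents with dynamics $x_i(t+1)=f_i(x_i(t),u_i(t))$ and outputs $h_i(x_i(t),u_i(t))\in\mathbb R^p$. The maps $f_i,h_i$ are continuous, and $(x_i,u_i)$ must stay in a compact set $\mathcal Z_i$.

Each agent selects an artificial reference $y_i$, called its *cooperation output*. The designer of the cooperation knows only a compact convex set $\mathcal D_i\subset\mathbb R^p$, with nonempty interior, that contains these outputs. Let $\mathcal D=\prod_i\mathcal D_i$.

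**Assumption 1.** The cooperation outputs of agent $i$ form a nonempty compact convex set $\mathcal Y_i\subseteq\mathcal D_i$. There are Lipschitz maps $g_{x,i},g_{u,i}$ on $\mathcal Y_i$, with $g_{x,i}$ injective, such that $(g_{x,i}(z),g_{u,i}(z))\in\mathrm{int}\,\mathcal Z_i$ is a steady state with output $z$.

With $Q_i,R_i\succ0$, the stage cost is
$$\ell_i(x,u,z)=\|x-g_{x,i}(z)\|_{Q_i}^2+\|u-g_{u,i}(z)\|_{R_i}^2 .$$
For a horizon $N\ge1$, the tracking cost is
$$W_i(x,z)=\min_{u}\ \sum_{k=0}^{N-1}\ell_i(x_k,u_k,z)+V_i^{\rm f}(x_N,z),\tag{1}$$
subject to $x_0=x$, $x_{k+1}=f_i(x_k,u_k)$, $(x_k,u_k)\in\mathcal Z_i$ and $x_N\in\mathcal X_i^{\rm f}(z)$. We set $W_i=\infty$ if (1) is infeasible.

**Assumption 2.** The terminal cost $V_i^{\rm f}\ge0$ is continuous, and the set $\{(x,z): z\in\mathcal Y_i,\ x\in\mathcal X_i^{\rm f}(z)\}$ is compact. For each pair in this set, there is an input $u$ with
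$$(x,u)\in\mathcal Z_i,\qquad f_i(x,u)\in\mathcal X_i^{\rm f}(z),\qquad V_i^{\rm f}(f_i(x,u),z)\le V_i^{\rm f}(x,z)-\ell_i(x,u,z).$$
Moreover, there are $c_i,\epsilon_i>0$ such that $W_i(x,z)\le c_i\|x-g_{x,i}(z)\|_{Q_i}^2$ whenever $\|x-g_{x,i}(z)\|_{Q_i}\le\epsilon_i$.

These are Assumptions 1–3 of [5], with two small changes. We state the compactness that ensures existence of minimizers, and $g_{u,i}$ need not be injective. The agents constructed below satisfy both versions.

**Definition 1.** The class $\mathsf A$ consists of all agents, together with their tracking problems, that satisfy Assumptions 1 and 2. The class $\mathsf C\subset\mathsf A$ consists of those for which $W_i(x,\cdot)$ is convex for every $x$.

Standard linear MPC for tracking [2] belongs to $\mathsf C$.

## III. Distributed MPC with a general cooperation layer

At time $t$, the network is in a mode $d(t)$ from a finite set $\mathcal M$. The mode describes, e.g., the current delays, and may change arbitrarily. The *history* is
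$$\sigma(t)=\big((y(t-1),d(t-1)),\,(y(t-2),d(t-2)),\dots\big).$$
Histories form the space $\Sigma=(\mathcal D\times\mathcal M)^{\mathbb N}$, which is compact and metrizable in the product topology. A history *rests at* $y$ if all its outputs equal $y$. A *transition* is a triple $(\sigma,y,d)\in\Sigma\times\mathcal D\times\mathcal M$. Its successor $\sigma^+$ is obtained by prepending $(y,d)$ to $\sigma$.

**Definition 2.** A *cooperation layer* is a family of functions $J_i(z;\sigma,y,d)$, $z\in\mathcal D_i$, where $J_i$ depends on $y$ only through $y_1,\dots,y_{i-1}$, with the following properties.

1. $J_i$ and $\nabla_zJ_i$ are continuous in all arguments.
2. There are numbers $v_n$ with $\sum_nv_n<\infty$ such that changing $\sigma$ outside its $n$ most recent entries changes $\nabla_zJ_i$ by at most $v_n$ in norm.
3. If $\sigma$ rests at $y$, then $F_i(y):=\nabla_zJ_i(y_i;\sigma,y,d)$ does not depend on the modes.

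The *influence graph* has an arc $j\to i$, $j\neq i$, if $F_i$ depends on $y_j$.

Property 2 holds for finite memory. It also holds if $\nabla_zJ_i$ is a Lipschitz function of the state of a stable linear filter. We abbreviate $J_i^t=J_i(\cdot\,;\sigma(t),y(t),d(t))$.

**Algorithm 1.** Start from any history with outputs in $\mathcal Y=\prod_i\mathcal Y_i$, and from states for which $W_i(x_i(0),\cdot)\not\equiv\infty$. At each time $t\ge0$:

1. For $i=1,\dots,m$, agent $i$ selects
$$y_i(t)\in\arg\min_{z\in\mathcal Y_i}\ W_i(x_i(t),z)+J_i^t(z).\tag{2}$$
2. Each agent applies the first input of a corresponding solution of (1).

If no $J_i$ depends on the current outputs, Step 1 runs in parallel. Up to terms independent of $z$, the scheme of [5] with cooperation cost $V$ is the layer
$$J_i^t(z)=V\big(y_1(t),\dots,y_{i-1}(t),z,y_{i+1}(t-1),\dots,y_m(t-1)\big).\tag{3}$$

**Definition 3.** A point $y\in\mathcal Y$ is an *equilibrium* if $F_i(y)^\top(z-y_i)\ge0$ for all $i$ and all $z\in\mathcal Y_i$. A closed-loop solution *settles* if
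$$W_i(t):=W_i(x_i(t),y_i(t))\to0\quad\text{for all } i$$
and $y(t)$ converges to the set of equilibria. A layer is *universal* for a class if every solution settles, for all agents of the class and all mode sequences.

If a solution settles, the physical outputs converge to the same set. For (3) with convex $V$, the equilibria are the minimizers of $V$ on $\mathcal Y$, which is the cooperative goal in [5].

We now define the supply rate. The *gain* of a move from $y^-$ to $y^+$ under a cost $J$ is
$$\gamma(J,y^-,y^+)=\inf_{\theta\in\Theta}\frac{J\big(y^++\theta(y^--y^+)\big)-J(y^+)}{\theta},\tag{4}$$
where $\Theta=\{1\}$ for the class $\mathsf A$ and $\Theta=(0,1]$ for the class $\mathsf C$. For $\mathsf A$, the gain is $J(y^-)-J(y^+)$. For $\mathsf C$, it is no larger, and it equals $\nabla J(y^+)^\top(y^--y^+)$ if $J$ is convex.

In a transition, $\gamma_i$ denotes the gain under $J_i$ of the move from agent $i$'s latest output in $\sigma$ to $y_i$. The quotient in (4) equals
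$$\int_0^1\nabla J\big(y^++s\theta(y^--y^+)\big)^\top(y^--y^+)\,ds.\tag{5}$$
Hence $\gamma_i$ is a continuous function of the transition, and it vanishes if the agent keeps its output.

**Definition 4.** A layer is *dissipative* for a class if there are weights $w_i>0$ and a continuous function $S:\Sigma\to\mathbb R$ such that every transition satisfies
$$S(\sigma^+)+\sum_{i=1}^m w_i\gamma_i\le S(\sigma).\tag{6}$$

**Remark 1.** Condition (6) involves no data of the agents except the sets $\mathcal D_i$. The layer (3) satisfies it with $w_i=1$ and $S(\sigma(t))=V(y(t-1))$, because its gains for $\mathsf A$ telescope.

## IV. Analysis of the closed loop

Throughout this section, one of the two classes is fixed. We begin with the properties shared by all its agents.

**Lemma 1.** Algorithm 1 is recursively feasible, the constraints hold, and $W_i(t)$ is bounded. There are $\lambda\in(0,1)$ and $c,r>0$, depending on the agents, such that for $t\ge1$
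$$W_i(t)\le\lambda W_i(t-1)+\gamma_i(t),\tag{7}$$
$$\|g_{x,i}(y_i(t))-g_{x,i}(y_i(t-1))\|_{Q_i}\le\sqrt{W_i(t)}+\sqrt{W_i(t-1)}.\tag{8}$$
Moreover, if $W_i(t-1)<r^2$, $z\in\mathcal Y_i$ and $\|z-y_i(t-1)\|<r$, then
$$J_i^t(y_i(t))\le J_i^t(z)+c\big(W_i(t-1)+\|z-y_i(t-1)\|^2\big).\tag{9}$$

*Proof.* We omit the index $i$. By compactness, $W$ is bounded where it is finite. With Assumption 2, this gives $\bar c>1$ such that every feasible pair satisfies
$$\|x-g_x(z)\|_Q^2\le W(x,z)\le\bar c\,\|x-g_x(z)\|_Q^2 .$$
Shifting the optimal input and appending the terminal input shows feasibility and
$$W(x(t),y(t-1))\le W(t-1)-\|x(t-1)-g_x(y(t-1))\|_Q^2\le\lambda W(t-1),$$
where $\lambda=1-1/\bar c$. In particular, $\|x(t)-g_x(y(t-1))\|_Q\le\sqrt{W(t-1)}$, and (8) follows from the triangle inequality.

For $\theta\in\Theta$, put $z_\theta=(1-\theta)y(t)+\theta y(t-1)$. In both classes,
$$W(x(t),z_\theta)\le(1-\theta)W(t)+\theta\lambda W(t-1).$$
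Comparing $y(t)$ with $z_\theta$ in (2) gives $\theta\big(W(t)-\lambda W(t-1)\big)\le J^t(z_\theta)-J^t(y(t))$, which proves (7).

Finally, for small $r$, the conditions preceding (9) imply $\|x(t)-g_x(z)\|_Q\le\epsilon$. Assumption 2 and the Lipschitz bound on $g_x$ then give $W(x(t),z)\le c(W(t-1)+\|z-y(t-1)\|^2)$. Comparing $y(t)$ with $z$ in (2) proves (9). ∎

**Lemma 2.** Let a sequence satisfy (8) and (9), with $W_i(t)\to0$ for all $i$ as $t\to\infty$. Then every accumulation point of $\sigma(t)$ rests at an equilibrium. The same holds for $t\to-\infty$ if the sequence is two-sided.

*Proof.* The inverse of $g_{x,i}$ is uniformly continuous, so (8) gives $y(t)-y(t-1)\to0$. An accumulation point therefore rests at some $y\in\mathcal Y$. Pass to a further subsequence with constant current mode. Along it, $J_i^t$ converges uniformly to a function $\bar J_i$ with $\nabla\bar J_i(y_i)=F_i(y)$. By (9),
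$$\bar J_i(y_i)\le\bar J_i(z)+c\|z-y_i\|^2$$
for all $z\in\mathcal Y_i$ near $y_i$. Letting $z\to y_i$ along segments in $\mathcal Y_i$ proves the claim. ∎

Inequality (7) limits what an agent can do. The next result shows that it is the only restriction on periodic motion.

**Theorem 1 (Realization).** Fix a horizon $N\ge1$ and a compact convex set $\mathcal Y_i$. Let $J^k$, $k\in\mathbb Z$, be continuously differentiable costs and $y^k\in\mathcal Y_i$ be points, both $K$-periodic in $k$. Put $\gamma^k=\gamma(J^k,y^{k-1},y^k)$. The following are equivalent.

1. Some agent of the class, with horizon $N$ and output set $\mathcal Y_i$, has a periodic solution on which it selects $y^k$ under the costs $J^k$ and its tracking cost is not identically zero.
2. $\sum_{k=1}^K\gamma^k>0$.

In this case, the agent can be chosen linear and controllable, with quadratic stage and terminal costs and with unique minimizers along the solution. For the class $\mathsf C$, its constraints are convex, and they are polytopic if $\mathcal Y_i$ is a polytope.

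*Proof.* Summing (7) over a common period shows that 1) implies 2).

Assume 2). We build an agent that, in each step, can either advance along the prescribed sequence or stay and let its tracking cost decay slowly.

*Step 1: Construction.* Let $\eta=\frac1K\sum_k\gamma^k>0$. There is a $K$-periodic sequence $E_k$ with $E_k-E_{k-1}=\gamma^k-\eta$. Set $s_k=M+E_k/(2M)$. As $M\to\infty$,
$$\gamma^k+2s_k(s_{k-1}-s_k)=\gamma^k-\frac{s_k}{M}(E_k-E_{k-1})\to\eta .$$
Fix first $M$ large and then $\alpha\in(0,1)$ close to one, such that $s_k>0$ and
$$\gamma^k+2s_k(\alpha s_{k-1}-s_k)\ge\eta/2\quad\text{for all }k.\tag{10}$$

Let $\beta\in(0,1]$, to be chosen later. We use vectors $q=(a,s,\xi)\in\mathbb R^p\times\mathbb R\times\mathbb R^K$ and define
$$g(z)=(z,0,0),\qquad q^k=(y^k,s_k,\beta e_k),\qquad\phi(q,z)=g(z)+\alpha(q-g(z)),$$
where $e_k$ are the unit vectors, indexed modulo $K$. With $\mathcal B=\{b:\|b\|_\infty\le\beta/(2K)\}$, let
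$$\begin{aligned}
\mathcal T_0={}&\{(g(y^k)+\nu(q^k-g(y^k)),\,y^k):\nu\in[0,1],\ k\in\mathbb Z\}\\
&\cup\{(g(z)+b,\,z):z\in\mathcal Y_i,\ b\in\mathcal B\},\\
\mathcal R_0={}&\{(q,\phi(q,z)):(q,z)\in\mathcal T_0\}\cup\{(q^{k-1},q^k):k\in\mathbb Z\}\\
&\cup\{(g(z)+b,\,g(z)+b'):z\in\mathcal Y_i,\ b,b'\in\mathcal B\}.
\end{aligned}$$
For $\mathsf A$, take $\mathcal T=\mathcal T_0$ and $\mathcal R=\mathcal R_0$. For $\mathsf C$, take $\mathcal T=\mathrm{co}\,\mathcal T_0$ and $\mathcal R=\mathrm{co}\,\mathcal R_0$. These sets are compact. In both cases,
$$(q,z)\in\mathcal T\ \Longrightarrow\ (\phi(q,z),z)\in\mathcal T\ \text{ and }\ (q,\phi(q,z))\in\mathcal R.\tag{11}$$
Indeed, this holds for $\mathcal T_0,\mathcal R_0$, and $\phi$ is linear.

The agent is the shift register
$$x=(q_1,\dots,q_N),\qquad f(x,u)=(q_2,\dots,q_N,u),$$
whose output is the $a$-component of $q_N$. The constraints require $(q_N,u)\in\mathcal R$, and they confine $q_1,\dots,q_{N-1}$ to a box whose interior contains both projections of $\mathcal R$. Set $g_x(z)=(g(z),\dots,g(z))$, $g_u=g$, $Q=\varepsilon I$ and $R=\varepsilon I$, where $0<\varepsilon\le(1-\alpha^2)/(N+1)$. The terminal ingredients are
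$$V^{\rm f}(x,z)=\|q_1-g(z)\|^2,$$
$$\mathcal X^{\rm f}(z)=\{x:(q_1,z)\in\mathcal T,\ q_{l+1}=\phi(q_l,z)\text{ for }l<N\}.$$

*Step 2: The agent belongs to the class.* Assumption 1 holds because of the last part of $\mathcal R_0$.

On the terminal set, use $u=\phi(q_N,z)$. By (11), this input is feasible and keeps the state in the terminal set. It reduces $V^{\rm f}$ by $(1-\alpha^2)V^{\rm f}$, while the stage cost is at most $\varepsilon(N+1)V^{\rm f}$.

If $x$ is close to $g_x(z)$, then $(q_N,z)\in\mathcal T_0$. The same feedback then reaches the terminal set in $N$ steps, at a cost bounded by a constant times $\|x-g_x(z)\|^2$. Thus Assumption 2 holds.

With the convex hulls, (1) is jointly convex in the inputs and $z$, so the agent belongs to $\mathsf C$. The hulls are polytopes if $\mathcal Y_i$ is one.

*Step 3: Feasible choices.* Let $x=(q^{k-N},\dots,q^{k-1})$. By the terminal constraint, a plan is determined by its first input $u$ and by $z$. By (11), it is feasible exactly when $(q^{k-1},u)\in\mathcal R$ and $(u,z)\in\mathcal T$.

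On $\mathcal R_0$, the coordinate $\xi_{k-1}$ of the first component is at most $\beta$. Equality holds only at $(q^{k-1},q^k)$ and $(q^{k-1},\phi(q^{k-1},y^{k-1}))$. Therefore
$$u=(1-\theta)q^k+\theta\,\phi(q^{k-1},y^{k-1}),\qquad\theta\in\{0\}\cup\Theta .$$

Next, every $(q,z)\in\mathcal T_0$ satisfies
$$\|z-a\|_\infty\le\beta-\textstyle\sum_l\xi_l .$$
On the segments, the left side is zero and the right side is nonnegative. On the remaining part, the left side is at most $\beta/2$ and the right side is at least $\beta/2$. The inequality defines a convex set, so it holds on $\mathcal T$. Applied to $(u,z)$, it gives
$$\|z-z_\theta\|_\infty\le\beta\theta(1-\alpha)\le\beta\theta,\qquad z_\theta=(1-\theta)y^k+\theta y^{k-1}.\tag{12}$$
For $\theta=0$, the only feasible choice is thus $(u,z)=(q^k,y^k)$.

*Step 4: Optimality.* We compare any feasible choice with $(q^k,y^k)$. Keeping only the coordinates $s$ and $\xi_k$, and using convexity of the square,
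$$\|u-g(z)\|^2-\|q^k-g(y^k)\|^2\ge\theta\big(2s_k(\alpha s_{k-1}-s_k)-2\beta^2\big).$$
Let $L$ be a common Lipschitz constant of the $J^k$ in the maximum norm. By (4) and (12),
$$J^k(z)-J^k(y^k)\ge\theta(\gamma^k-L\beta).$$
The sum of the stage costs is $\varepsilon$ times a quadratic function of $(x,u,z)$ on a bounded set, and $(u,z)$ differs from $(q^k,y^k)$ by $O(\theta)$. This sum therefore changes by at most $\varepsilon C\theta$, with $C$ independent of $\beta$ and $\varepsilon$.

By (10), the objective exceeds its value at $(q^k,y^k)$ by at least
$$\theta\,(\eta/2-2\beta^2-L\beta-\varepsilon C).$$
For small $\beta$ and $\varepsilon$, this is positive whenever $\theta>0$. The unique minimizer is then $(q^k,y^k)$, and the next state is $(q^{k-N+1},\dots,q^k)$. The solution is periodic, and its tracking cost is at least $s_k^2>0$. ∎

We now turn to the layer. A *word* $\omega$ is a finite sequence of pairs $(y,d)\in\mathcal D\times\mathcal M$. Let $\Gamma(\sigma,\omega)\in\mathbb R^m$ collect the total gains of the agents when $\omega$ is executed from the history $\sigma$.

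After $n\ge1$ steps, two executions of the same word share their $n$ latest entries. By (5), their next gains then differ by at most $v_n\operatorname{diam}\mathcal D$. Hence there is $C_0$ such that
$$\|\Gamma(\sigma,\omega)-\Gamma(\sigma',\omega)\|\le C_0\quad\text{for all }\sigma,\sigma',\omega.\tag{13}$$
For a nonempty word, $\Gamma(\omega)$ denotes the value obtained when the history is the infinite repetition of $\omega$. We call $\omega$ *profitable* if $\Gamma(\omega)>0$. Clearly, (6) implies $w^\top\Gamma(\omega)\le0$ for every word.

**Lemma 3.**

1. If no word is profitable, there is $w\ge0$, $w\ne0$, with $w^\top\Gamma(\omega)\le0$ for all words.
2. For every $w$ with the latter property, (6) holds with some continuous $S$.

*Proof.* 1) Suppose that a combination $\sum_{l=1}^bn_l\Gamma(\omega_l)$ with positive coefficients is a positive vector. We may take the $n_l$ to be integers. Form a word by repeating $\omega_l$ exactly $nn_l$ times, for $l=1,\dots,b$ in turn. By (13), its gain differs from $n\sum_ln_l\Gamma(\omega_l)$ by at most $bC_0$. It is therefore profitable for large $n$, a contradiction.

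Thus the convex cone generated by the vectors $\Gamma(\omega)$ misses the open positive orthant. A separating hyperplane gives $w$.

2) Define $S(\sigma)=\sup_\omega w^\top\Gamma(\sigma,\omega)$, where the empty word is allowed. By (13), $0\le S\le C_0\|w\|$. Restricting the supremum to words that start with $(y,d)$ gives (6).

For fixed $n$, the first $n$ gains of a word are continuous in $\sigma$, uniformly over words. The sum of the remaining weighted gains varies with $\sigma$ by at most a constant times $\sum_{l\ge n}v_l$. Hence $S$ is continuous. ∎

**Lemma 4.** Let (6) hold with $w\ge0$ and continuous $S$. Then there is a continuously differentiable function $P$ on $\mathcal D$, called the *potential*, such that
$$\nabla_iP=w_iF_i\quad\text{for all } i,\tag{14}$$
and $S(\sigma)=P(y)$ whenever $\sigma$ rests at $y$.

*Proof.* Let $\sigma$ rest at $y$ and $\sigma'$ rest at $y'$. Starting from $\sigma$, move from $y$ to $y'$ in $n$ equal steps. Then keep $y'$ for $n$ steps, using the $n$ latest modes of $\sigma'$. The final history tends to $\sigma'$ as $n\to\infty$.

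During the first $n$ steps, the distance of the history from one that rests at the current output tends to zero uniformly. By (5), the gain of agent $i$ in step $k$ is
$$-\tfrac1nF_i\big(y+\tfrac kn(y'-y)\big)^\top(y_i'-y_i)+o(1/n),$$
uniformly in $k$. The later gains vanish. Summing (6) and letting $n\to\infty$ yields
$$S(\sigma')-S(\sigma)\le\int_0^1\sum_iw_iF_i\big(y+s(y'-y)\big)^\top(y_i'-y_i)\,ds .$$
Exchanging $\sigma$ and $\sigma'$ shows that equality holds. Both claims follow. ∎

We can now prove the separation principle and its converse.

**Theorem 2.** Consider a cooperation layer with a strongly connected influence graph. Fix one of the classes $\mathsf A,\mathsf C$ and any $N\ge1$. The following are equivalent.

1. The layer is universal for the class.
2. No closed loop formed with controllable linear agents of the class, having quadratic costs and horizon $N$, has a periodic solution with nonconstant cooperation outputs. For $\mathsf C$, only agents with polytopic constraints need to be considered.
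3. The layer is dissipative for the class.

If these statements hold, then $\sum_tW_i(t)<\infty$ on every solution, and (14) holds with positive weights. The implication from 3) to 1) does not require strong connectivity.

*Proof.* 3) ⇒ 1). Put $U(t)=\sum_iw_iW_i(t)+S(\sigma(t+1))$. By (6) and (7),
$$U(t)-U(t-1)\le-(1-\lambda)\sum_iw_iW_i(t-1).\tag{15}$$
Since $U$ is bounded, each $W_i$ is summable. By Lemma 2, the solution settles.

1) ⇒ 2). A periodic solution that settles has $W_i\equiv0$. Its cooperation outputs are constant by (8).

2) ⇒ 3). Suppose that some word is profitable. Its periodic repetition prescribes costs $J_i^k$ and outputs $y_i^k$ with positive total gain for every $i$. These outputs are nonconstant, since constant outputs have zero gain.

Choose each agent by Theorem 1, with $\mathcal Y_i=\mathrm{co}\{y_i^k\}$. Use the periodic history and mode sequence. By induction over $t$, and over $i$ within each time step, every agent receives its prescribed cost and selects its prescribed output. This contradicts 2).

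Lemmas 3 and 4 now give (6) and (14) with $w\ge0$, $w\ne0$. If $w_j=0$, then $P$ does not depend on $y_j$. Hence no $F_i$ with $w_i>0$ depends on $y_j$. So no arc leads from an agent of zero weight to an agent of positive weight, and strong connectivity forces $w>0$. ∎

**Remark 2.** The sequential layer (3) with $V=P$ has the same equilibria and the same influence graph as the given universal layer. Among strongly connected layers, memory and additional messages therefore yield no set of equilibria that the scheme of [5] cannot produce. The cost $P$ need not be convex or a sum of pairwise terms.

Finally, we consider graphs that are not strongly connected. Let the agents be partitioned into groups $G_1,\dots,G_n$ such that the costs in $G_l$ depend only on outputs of $G_1\cup\dots\cup G_l$. Fixing all outputs of $G_1\cup\dots\cup G_{l-1}$ at constant values gives a *frozen layer* for $G_l$.

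**Theorem 3.** If the layer is universal, every frozen layer with a strongly connected influence graph is dissipative. Conversely, if every frozen layer is dissipative with a convex potential, the layer is universal.

*Proof.* For the first claim, let each agent outside $G_l$ have a one-point set $\mathcal Y_i$, and apply Theorem 2 to the frozen layer.

For the second claim, take a solution and any times $t_k\to\infty$. Along a subsequence, the shifted sequences $(y,d,W)(t_k+\cdot)$ converge pointwise to a bounded two-sided sequence. It satisfies (7)–(9). It suffices to show that this limit has $W\equiv0$ and that its outputs are constant at an equilibrium.

We use induction over the groups. If the claim holds for the groups before $G_l$, then $G_l$ evolves under a frozen layer. Its function $U$ is bounded and satisfies (15) on all of $\mathbb Z$. Thus its tracking costs tend to zero as $t\to\pm\infty$.

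By Lemma 2, its histories accumulate in both directions only at histories that rest at equilibria. By (14) and convexity, these equilibria minimize $P$ over $\prod_{i\in G_l}\mathcal Y_i$. By Lemma 4, both limits of $U$ equal this minimum. So $U$ is constant, and (15) gives $W_i\equiv0$ on $G_l$. By (8) and Lemma 2, the outputs of $G_l$ are constant at an equilibrium. ∎

## V. Directed graphs, delays and multipliers

### A. Selfish agents and directed graphs

**Corollary 1.** The following hold for both classes.

1. A layer is not universal if its influence graph is strongly connected and has an arc without a reverse arc.
2. Let agent $i$ use (3) with its own continuously differentiable cost $V_i$ in place of $V$, and let the influence graph be strongly connected. The layer is universal if and only if the $V_i$ form a weighted potential game, i.e., $w_i\nabla_iV_i=\nabla_iP$ for some $P$ and $w>0$.
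3. Let agent $i$ use (3) with $V_i(y)=\sum_ja_{ij}\|y_i-y_j\|^2$, where the $a_{ij}\ge0$ describe an arbitrary directed graph. The layer is universal if and only if each strongly connected component has weights $w_i>0$ with $w_ia_{ij}=w_ja_{ji}$ for all its members.

*Proof.* 1) Suppose that (14) holds with $w>0$. If $F_j$ does not depend on $y_i$, all mixed differences of $P$ in $y_i,y_j$ vanish. Then $F_i$ does not depend on $y_j$.

2) Necessity follows from Theorem 2. Conversely, for $\mathsf A$, the quantity $w_i\gamma_i$ is the decrease of $P$ caused by the move of agent $i$. So (6) holds with $S(\sigma(t))=P(y(t-1))$.

3) Apply Theorem 3 to the components. For a frozen layer, (14) and the symmetry of second derivatives require $w_ia_{ij}=w_ja_{ji}$. Under this condition, the frozen layer of a component $G$ is dissipative as in 2), with the convex potential
$$\tfrac12\sum_{i,j\in G}w_ia_{ij}\|y_i-y_j\|^2+\sum_{i\in G,\,j\notin G}w_ia_{ij}\|y_i-y_j\|^2 .\qquad∎$$

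Thus a platoon in which each vehicle listens to its predecessor works for all agents. Closing it to a directed ring of three or more vehicles destroys this property, and no smooth damping or stable filtering restores it.

The next example shows that tuning the damping to the agents does not suffice either, unless the size of the network is also used. The mechanism is that of cyclic pursuit with an offset angle [19].

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$. Consider identical agents $x^+=\mathrm jx+u$ with output $x$, horizon $N=1$, weights $Q=R=\kappa>0$ and $V^{\rm f}=2\kappa|x-z|^2$. Let all constraints be inactive near the origin. The terminal input $u=z-\mathrm jx$ gives the decrease in Assumption 2. Near the origin,
$$W(x,z)=\tfrac{5\kappa}3|x-z|^2,\qquad x^+-z=\tfrac{\mathrm j}3(x-z).$$

On a ring, use $J_i^t(z)=|z-y_{i-1}(t-1)|^2+\rho|z-y_i(t-1)|^2$ with $\rho\ge0$. The resulting linear closed loop has a mode $y_i(t)=\zeta^te^{-\mathrm j\vartheta i}$, $\vartheta=2\pi/m$, if
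$$\frac{5\kappa}3\,\frac{\zeta-1}{\zeta-\mathrm j/3}+1-e^{\mathrm j\vartheta}\zeta^{-1}+\rho(1-\zeta^{-1})=0 .$$
At $\vartheta=0$, the root $\zeta=1$ is simple, with derivative $b=\kappa(3+\mathrm j)/2+1+\rho$. It continues as $\zeta=1+\mathrm j\vartheta/b+O(\vartheta^2)$, and $\mathrm{Re}(\mathrm j/b)>0$. Hence, for all fixed $\kappa$ and $\rho$, consensus is unstable on every sufficiently long ring.

### B. Parallel updates and delays

Let $V=\sum_{\{i,j\}}V_{ij}(y_i,y_j)$ be a sum of continuously differentiable costs over the edges of a connected undirected graph, with $V_{ji}(y_j,y_i)=V_{ij}(y_i,y_j)$. Assume that every $V_{ij}$ has a nonzero mixed difference. With neighbor sets $\mathcal N_i$ and integer delays $d_{ij}\ge0$, where $d_{ij}\ge1$ for $j>i$, consider
$$J_i^t(z)=\sum_{j\in\mathcal N_i}V_{ij}\big(z,y_j(t-d_{ij})\big)+\rho_i\|z-y_i(t-1)\|^2.\tag{16}$$
The scheme of [5] has $\rho_i=0$ and $d_{ij}+d_{ji}=1$. Parallel updates correspond to $d_{ij}=d_{ji}=1$. The agents in (16) act on the data they have and do not wait for new messages.

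**Corollary 2.**

1. Let all $\rho_i=0$ and let the delays be constant. Then (16) is universal for $\mathsf A$ if and only if $d_{ij}+d_{ji}=1$ on every edge.
2. Let the mixed differences of $V_{ij}$ be bounded in modulus by $L_{ij}\|y_i'-y_i\|\|y_j'-y_j\|$, with $L_{ij}=L_{ji}$, and put $\Lambda_i=\sum_{j\in\mathcal N_i}L_{ij}$. Let the delays vary arbitrarily in $\{1,\dots,\tau\}$. If $\rho_i\ge(\tau-\frac12)\Lambda_i$ for all $i$, then (16) is universal for $\mathsf A$.

*Proof.* 1) Sufficiency is Remark 1. For necessity, note that by (14) a mixed difference of $P$ on an edge equals both $w_i$ and $w_j$ times that of $V$. So all weights are equal.

Suppose that $d_{ij}+d_{ji}\ge2$ on some edge. Starting at rest, let agent $j$ move to $y_j'$ at time $0$, and let agent $i$ move to $y_i'$ at time $d_{ij}-1$. Neither has seen the other's move when it makes its own. Then return the two agents one at a time, with long pauses. The sum of all gains is the mixed difference of $V$. It can be made positive, after exchanging $y_i$ and $y_i'$ if necessary. Repeating this word contradicts (6).

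2) We use the standard estimate for partially asynchronous iterations [20, Ch. 7]. Put $\Delta_i(t)=\|y_i(t)-y_i(t-1)\|$ and $n(t)=\sum_i\Lambda_i\Delta_i(t)^2$. Bounding the errors due to simultaneous moves and to outdated data gives
$$\begin{aligned}
\sum_i\gamma_i(t)&+V(y(t))-V(y(t-1))\\
&\le\sum_i\sum_{j\in\mathcal N_i}L_{ij}\Delta_i(t)\Big(\tfrac12\Delta_j(t)+\sum_{k=1}^{\tau-1}\Delta_j(t-k)\Big)-\sum_i\rho_i\Delta_i(t)^2\\
&\le\tfrac12\sum_{k=1}^{\tau-1}\big(n(t-k)-n(t)\big),
\end{aligned}$$
where the last step uses $ab\le(a^2+b^2)/2$. Hence (6) holds with $w_i=1$ and
$$S(\sigma(t))=V(y(t-1))+\tfrac12\sum_{k=1}^{\tau-1}(\tau-k)\,n(t-k).\qquad∎$$

For quadratic layers, Theorem 2 becomes a frequency test. Suppose that $J_i^t$ has a constant Hessian $A_i\succeq0$ and that the stacked gradients $\nabla J_i^t(y_i(t))$ equal
$$b+\sum_{k\ge0}H_k\,y(t-k),\qquad\sum_kk\|H_k\|<\infty,$$
with a constant vector $b$. Write $H(\vartheta)=\sum_kH_ke^{-\mathrm jk\vartheta}$ and $A=\mathrm{diag}(A_i)$.

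**Corollary 3.** Let such a layer have a strongly connected influence graph. Put $\chi=1$ for $\mathsf A$ and $\chi=0$ for $\mathsf C$. The layer is universal if and only if some $\Omega=\mathrm{diag}(w_iI_p)\succ0$ satisfies
$$\mathrm{He}\big[(1-e^{\mathrm j\vartheta})\,\Omega H(\vartheta)\big]-\chi(1-\cos\vartheta)\,\Omega A\succeq0\quad\text{for all }\vartheta.\tag{17}$$

*Proof.* With $\delta_i=y_i(t)-y_i(t-1)$, the gain is
$$\gamma_i=-\delta_i^\top\nabla J_i^t(y_i(t))+\tfrac\chi2\,\delta_i^\top A_i\delta_i .$$
By Parseval's identity, $-w^\top\Gamma(\omega)$ is a positive multiple of the sum of the Hermitian forms in (17), evaluated at the Fourier coefficients of the word. So (17) implies dissipativity by Lemma 3.

Conversely, apply $w^\top\Gamma(\omega)\le0$ to $y(t)=y^\circ+\mathrm{Re}(ve^{\mathrm j\vartheta t})$. Here $y^\circ\in\mathrm{int}\,\mathcal D$, the complex vector $v$ is small, and $\vartheta\in(0,\pi)$ is a rational multiple of $\pi$. This gives (17) at these frequencies. Continuity and complex conjugation give the rest. ∎

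For consensus, let $V_{ij}=a_{ij}\|y_i-y_j\|^2$ in (16), with all delays equal to $\tau\ge1$. Let $\rho_i=\rho a_i$, where $a_i=\sum_ja_{ij}$ and $\rho\ge0$. The weights $w_i$ must be equal, as in Corollary 2. After division by $2(1-\cos\vartheta)$, condition (17) reads
$$\big(1+2\rho-\chi(1+\rho)\big)\,\mathrm{diag}(a_i)+\varphi_\tau(\vartheta)\,[a_{ij}]\succeq0,\qquad\varphi_\tau(\vartheta)=1+2\sum_{k=1}^{\tau-1}\cos k\vartheta .$$
The eigenvalues of the matrix $[a_{ij}/\sqrt{a_ia_j}]$ range from $-\mu$ to $1$, for some $\mu\in(0,1]$. Define
$$\rho^*=\max\Big\{(2\tau-1)\mu,\ -\min_\vartheta\varphi_\tau(\vartheta)\Big\}.$$
**This layer is universal for $\mathsf A$ exactly when $\rho\ge\rho^*$, and for $\mathsf C$ exactly when $1+2\rho\ge\rho^*$.** Three consequences follow.

- For $\tau=1$, we have $\rho^*=\mu$. Undamped parallel updates are universal for $\mathsf C$ on every connected graph, and for $\mathsf A$ on none.
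- For $\tau\ge3$, we have $\varphi_\tau\big(\tfrac{3\pi}{2\tau-1}\big)=-1/\sin\tfrac{3\pi}{4\tau-2}<-1$. Without damping, some linear agents with polytopic constraints oscillate forever, on every connected graph.
- On bipartite graphs, $\mu=1$ and $\rho^*=2\tau-1$. Since $\Lambda_i=2a_i$, the factor $\tau-\frac12$ in Corollary 2 cannot be reduced.

### C. Multiplier methods

Dual ascent and the decentralized alternating direction method of multipliers for consensus [21] integrate the disagreement, so their memory does not fade. Theorem 1 still applies when they perform one iteration per sampling step.

**Corollary 4.** Let all $\mathcal D_i$ coincide. To any cooperation layer, add the terms $\pi_i(t)^\top z$, where
$$\pi_i(t+1)=\pi_i(t)+\sum_{j\neq i}a_{ij}\big(y_i(t)-y_j(t)\big),$$
$a_{ij}\ge0$ and $a_1:=\sum_{j\ne1}a_{1j}>0$. Then there are linear agents in $\mathsf C$ for which the closed loop has a nonconstant periodic solution.

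*Proof.* Fix all agents but the first at $y^\circ\in\mathrm{int}\,\mathcal D_1$, using one-point output sets. Prescribe $y_1(t)=y^\circ+v\cos(2\pi t/K)$, with small $v\ne0$ and $K\ge3$. All multipliers are then $K$-periodic.

By summation by parts, the linear term contributes
$$-\sum_{t=1}^K\pi_1(t)^\top\big(y_1(t)-y_1(t-1)\big)=a_1\sum_{t=1}^K\|y_1(t)-y^\circ\|^2=\tfrac K2a_1\|v\|^2$$
to the total gain of agent 1. By (5), the rest of the cost contributes at least $-4\|v\|\max\|\nabla_zJ_1\|$. The total is positive for large $K$, and Theorem 1 provides the agent. ∎

This result does not concern schemes that iterate to convergence before the agents move.

## VI. Conclusion

For continuously differentiable layers with summably fading memory and a strongly connected influence graph, cooperation can be designed independently of the agents exactly when the layer is dissipative. The converse holds because linear agents under tracking MPC realize every periodic motion with positive total gain. As a consequence, such a layer must have a weighted potential, while outdated information can be compensated by an explicit amount of damping.

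The results have four limitations. Convergence is to the set of equilibria, which may contain non-optimal points if the potential is nonconvex. The periodic solutions of Theorem 1 are not claimed to be attracting. The sufficient condition for cascades assumes convex potentials. Layers that impose hard constraints, use nonsmooth costs or adapt their gains without forgetting lie outside the characterization.

## References

[1] M. A. Müller, M. Reble, and F. Allgöwer, "Cooperative control of dynamically decoupled systems via distributed model predictive control," *Int. J. Robust Nonlinear Control*, vol. 22, 2012.

[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[3] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Autom. Control*, vol. 63, 2018.

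[4] M. Hirche, P. N. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for consensus of constrained heterogeneous linear systems," in *Proc. IEEE Conf. Decision Control*, 2020.

[5] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed MPC for self-organized cooperation of multiagent systems," *IEEE Trans. Autom. Control*, 2024. Extended version on arXiv.

[6] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for periodic cooperation of multi-agent systems," *IFAC-PapersOnLine*, vol. 56, no. 2, 2023.

[7] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for dynamic cooperation of multi-agent systems," arXiv:2504.00225.

[8] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180.

[9] M. Pierer von Esch, A. Völz, and K. Graichen, "Asynchronous sensitivity-based distributed NMPC," arXiv:2607.03412.

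[10] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[11] M. A. Müller, D. Angeli, and F. Allgöwer, "On necessity and robustness of dissipativity in economic model predictive control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[12] D. Angeli, "Systems with counterclockwise input-output dynamics," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[13] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[14] S. Z. Khong, D. Zhao, and A. Lanzon, "Converse negative imaginary theorems," *Automatica*, 2024.

[15] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[16] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

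[17] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 39, 2019.

[18] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[19] M. Pavone and E. Frazzoli, "Decentralized policies for geometric pattern formation and path coverage," *J. Dyn. Syst. Meas. Control*, vol. 129, 2007.

[20] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Athena Scientific, 1997.

[21] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.
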